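# Full efficiency of composite scores characterises the linear Gaussian state-space model

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite scores of a state-space model can be combined optimally, for example by using them as the summary statistic in approximate Bayesian computation (ABC). The information then grows with every lag added, and in numerical work it can appear to reach the Fisher information. This work determines when it does, for a Gaussian autoregressive state observed through any positive, continuous and identifiable measurement density. First, it is shown that if sums of functions of a bounded number of observations are fully efficient at a single parameter value with non-zero autocorrelation, then the model is linear Gaussian. In every other model a positive fraction of the information is lost, whatever the lags, weights and number of components. Second, for the stochastic volatility model the loss is shown to affect every parameter. Third, the loss is calculated to leading order under weak dependence, where it is governed by how much the posterior variance of the state varies with the observation.

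**Keywords:** Characterisation of the normal distribution; Composite scores; Godambe information; Stochastic volatility; Summary statistic.

## 1 Introduction

The likelihood of a state-space model is an integral over the whole latent path, while the density of a few observations is a low-dimensional integral. This has made composite likelihoods popular for models of the form
$$
X_t=\mu+\gamma(X_{t-1}-\mu)+\tau\varepsilon_t,\qquad Y_t\sim f(\cdot\mid X_t),\tag{1}
$$
where the $\varepsilon_t$ are independent standard normal variables, $\{X_t\}$ is stationary and the $Y_t$ are independent given the states. Examples include stochastic volatility and parameter-driven models for counts and binary series. Inference has been based on pairs (Varin and Vidoni 2008; Ng et al. 2011) and on short blocks (Rydén 1994; Yan, Beaumont and Prangle 2026).

Adding terms to a composite likelihood can lower its efficiency (Xu, Reid and Xu 2024). Li, White and Prangle (2024) avoid this by conditioning on a stack of composite scores, one for each lag. They show that the resulting posterior distribution has the Godambe information of the best linear combination of the stack, and they add lags until the posterior stops improving. In their stochastic volatility experiment the final posterior is close to the one from particle Markov chain Monte Carlo. Since the information can only increase, it is natural to ask where it ends: *for which measurement densities do enough lags recover the Fisher information?*

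Earlier results on full efficiency give sufficient conditions. They cover closed exponential families and their extensions (Mardia et al. 2009; Kenne Pagui, Salvan and Sartori 2015), the directly observed Gaussian AR(1) process (Davis and Yau 2011) and certain observed Markov chains (Hjort and Varin 2008). Lindsay, Yi and Sun (2011) describe the best additive estimating function as a projection of the score, and we adopt their point of view. None of these results decides whether the score of (1), which has no closed form, is asymptotically equal to its projection. To our knowledge no necessary and sufficient condition has been given for this class of models.

This paper makes three contributions. First, Section 2 shows that full efficiency holds only for the linear Gaussian model. The result applies at every individual parameter value with $\gamma\ne0$, and it allows arbitrary functions of any fixed number of observations at arbitrary lags. Second, Section 3.1 shows that in the stochastic volatility model no parameter escapes the loss. Third, Section 3.2 gives the leading term of the loss as $\gamma\to0$. All proofs are in the Supplement.

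## 2 Information in composite scores of bounded order

### 2.1 Notations

The parameter is $\theta=(\mu,\tau^2,\gamma)$, with $\tau>0$ and $|\gamma|<1$. The measurement density $f(y\mid x)$ is known and jointly measurable, and is taken with respect to a $\sigma$-finite measure $dy$ on an arbitrary space. For a finite set of times $A$, let $S_A$ be the score of $Y_A=(Y_t)_{t\in A}$. Write $S_n=S_{1:n}$ and $I_n=\operatorname{Var}(S_n)$. Since $I_n$ is at most the information in $X_{1:n}$, it is $O(n)$. The derivative in a direction $\xi\in\mathbb R^3$ is denoted by $\partial_\xi$.

Let $\mathcal H_{n,k}$ be the closure in $L^2$ of all sums
$$
\sum_{A\subset\{1,\dots,n\},\ |A|\le k}h_A(Y_A),\qquad h_A(Y_A)\in L^2 .
$$
It contains the components of every marginal or conditional composite score whose terms involve at most $k$ observations. In particular $\mathcal H_{n,2}$ contains the pairwise scores at all lags, with any weights. Let $\Pi_{n,k}$ be the orthogonal projection onto $\mathcal H_{n,k}$, and define the lost information and its rate by
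$$
\Delta_{n,k}=\operatorname{Var}(S_n-\Pi_{n,k}S_n),\qquad \delta_k(\theta;\xi)=\liminf_{n\to\infty}n^{-1}\xi^T\Delta_{n,k}\xi .
$$
A regular unbiased estimating function $h$ has Godambe information $\operatorname{Cov}(S_n,h)\operatorname{Var}(h)^{-1}\operatorname{Cov}(h,S_n)$, which is the variance of the projection of $S_n$ onto its components. If these lie in $\mathcal H_{n,k}$, the Godambe information is therefore at most $I_n-\Delta_{n,k}$.

### 2.2 Characterisation of full efficiency

Assume the following conditions.

**(C1)** For each $y$, the function $x\mapsto f(y\mid x)$ is positive and continuous.

**(C2)** Different values of $x$ give different distributions $f(\cdot\mid x)$.

Call the model *linear Gaussian* if there are a statistic $\eta$ and a constant $\sigma^2>0$ such that $\eta(Y_t)\mid X_t\sim N(X_t,\sigma^2)$ and
$$
f(y\mid x)=c(y)\exp[-\{\eta(y)-x\}^2/(2\sigma^2)]
$$
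for almost all $y$ and all $x$. After reduction by sufficiency, this is the AR(1) process with additive Gaussian noise.

**Theorem 2.1.** *Assume (C1) and (C2), and fix $\theta$ with $\gamma\neq0$. The following are equivalent.*

*(a) There is a $k$ such that $\delta_k(\theta;\xi)=0$ for all $\xi$.*

*(b) The model is linear Gaussian.*

*(c) $\Delta_{n,2}=0$ for all $n$ and at all parameter values.*

So either pairs lose nothing, or no finite order suffices. The second case includes Poisson counts with log link, logit and probit responses, and additive noise with any positive continuous non-normal density. When $I_n$ is invertible,
$$
\frac{\det(I_n-\Delta_{n,k})}{\det I_n}\le1-\frac{\xi^T\Delta_{n,k}\xi}{\xi^TI_n\xi},
$$
so in these models the relative efficiency stays bounded away from one. Under the conditions of Li, White and Prangle (2024, Theorem 2.1), the same is true of the posterior distribution given any stack of composite scores of order $k$, with a gap that does not depend on the stack.

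The proof has three steps. First, a loss of order $o(n)$ is turned into an exact identity, by looking at the rare times when the data contain a long run of nearly equal values. Second, this identity is evaluated on widely separated observations inside the run. It forces the filter to forget a small perturbation at a rate that does not depend on the observations, as the Kalman filter does. Third, this property is shown to characterise the linear Gaussian model.

**Remark 1.** The value $\gamma=0$ must be excluded, because the score there is always a sum of functions of single observations and neighbouring pairs. Some condition on the measurement is also needed. If $Y_t=|X_t|$ and $\mu=0$, then $\{Y_t\}$ is Markov and the score for $\mu$ vanishes, so pairs lose nothing.

**Remark 2.** If $f$ has unknown parameters, $\Delta_{n,k}$ is a diagonal block of the loss matrix of the larger model. Hence the failure of full efficiency carries over.

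## 3 Direction and size of the loss

### 3.1 Stochastic volatility model

Let $Y_t\mid X_t\sim N(0,e^{X_t})$. This is the model of Li, White and Prangle (2024, Section 4.3), with the logarithm of their variance parameter $\sigma^2$ written as $\mu$. Theorem 2.1 gives a loss in some direction, and here more can be said.

**Theorem 3.1.** *In the stochastic volatility model, $\delta_k(\theta;\xi)>0$ for all $k\ge1$, all $\theta$ with $\gamma\ne0$ and all $\xi\ne0$.*

It follows that $I_n-\Delta_{n,k}\le(1-c)I_n$ for large $n$, with $c=c(\theta,k)>0$. The asymptotic variance of every parameter, and of every linear combination of them, is strictly inflated. This is compatible with the good agreement seen in simulations, since $c$ may be small.

### 3.2 Weak dependence

Now hold $\mu$ and $\omega^2=\operatorname{Var}(X_t)$ fixed and treat $\gamma$ as the only parameter, so that $I_n$ and $\Delta_{n,k}$ are scalars. Let $m(y)$ and $v(y)$ be the mean and variance of $(X_0-\mu)/\omega$ given $Y_0=y$. Put $V_m=\operatorname{Var}\{m(Y_0)\}$ and $V_v=\operatorname{Var}\{v(Y_0)\}$. Neither depends on $\gamma$.

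**Theorem 3.2.** *For any measurement density and any $k\ge2$, as $\gamma\to0$ and uniformly in $n>k$,*
$$
I_n=(n-1)V_m^2+O(n|\gamma|),\qquad
\Delta_{n,k}=(n-k)\,k^2\gamma^{2k-2}V_m^2V_v^{k-1}+O(n|\gamma|^{2k-1}).
$$

When $V_m$ and $V_v$ are positive, the best score of order $k$ thus loses a fraction $k^2(\gamma^2V_v)^{k-1}$ of the information in a long series, to leading order. For pairs this is $4\gamma^2V_v$. For example, let $\omega^2=1$ and add Gaussian noise whose variance is recorded and equals $1/9$ or $9$ with equal probabilities. Then $v$ equals $0.1$ or $0.9$, and the fraction is $0.64\gamma^2$.

## 4 Discussion

Optimal combination removes the loss caused by poor weights, and adding lags removes the loss caused by ignoring distant pairs. The results above identify a third loss, caused by the bounded order, which under (C1) and (C2) vanishes only in the linear Gaussian model. When an adaptive ABC scheme stops improving as lags are added, this should not be read as evidence that the summary is sufficient. To be fully efficient, a scheme of this kind must also let the order of its components grow.

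The lower bound on the loss is not explicit under strong dependence, which is the usual case for volatility data. We also do not know whether (C2) can be weakened, or whether the loss affects every direction in all the non-Gaussian models covered by Theorem 2.1.

# Supplement

## A Proof of Theorem 2.1

### A.1 Notations and set-up

Two classical facts are used. The first is Jentzsch's theorem: a self-adjoint Hilbert–Schmidt operator with an almost everywhere positive kernel has a simple positive eigenvalue that exceeds all others in modulus, with an almost everywhere positive eigenfunction. The second is that a simple isolated eigenvalue of a holomorphic family of bounded operators, and its eigenvector, vary holomorphically (Kato 1976, Chapter VII). Inner products of real $L^2$ spaces are extended bilinearly to complex functions.

**The transfer operator.** Let $\phi$ and $p$ be the densities of $X_0$ and $(X_0,X_1)$, and put
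$$
\kappa(x,x')=\frac{p(x,x')}{\{\phi(x)\phi(x')\}^{1/2}}=c_\theta\exp\{Jxx'-b(x^2+x'^2)/4+h(x+x')/2\}.
$$
Here $J=\gamma/\tau^2$, $b=(1+\gamma^2)/\tau^2$ and $h=\mu(1-\gamma)^2/\tau^2$ are smooth coordinates on the parameter space. Since $b>2|J|$, there is an $\epsilon>0$ such that $|\kappa(x,x')|\le Ce^{-\epsilon(x^2+x'^2)}$ on a complex neighbourhood of $\theta$. The density of $X_{1:n}$ is $\phi(x_1)^{1/2}\phi(x_n)^{1/2}\prod_{t<n}\kappa(x_t,x_{t+1})$.

Write $f_y(x)=f(y\mid x)$ and $\mathcal E=L^1(e^{-\epsilon x^2}dx)$. Call $y$ *regular* if $f_y\in\mathcal E$ and every ball $\{y':\|f_{y'}-f_y\|_{\mathcal E}<r\}$, $r>0$, has positive measure. Almost every $y$ is regular, because $\int\|f_y\|_{\mathcal E}\,dy<\infty$ and $\mathcal E$ is separable.

Fix a regular $y_*$, and let $f_*=f_{y_*}$ and $w_y=f_y/f_*$. Let $\mathcal K$ be the operator with kernel $\kappa$ on $L^2(f_*dx)$. It is Hilbert–Schmidt and holomorphic in $\theta$. Let $\Lambda$ be its top eigenvalue and $\psi>0$ the corresponding unit eigenfunction. Define
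$$
\nu(dx)=\psi(x)^2f_*(x)\,dx,\qquad Pu=\mathcal K(\psi u)/(\Lambda\psi).
$$
Then $P$ is a self-adjoint Markov operator on $L^2(\nu)$ with kernel $\kappa(x,x')/\{\Lambda\psi(x)\psi(x')\}$. Its stationary chain $\{X_t^*\}$ describes the state when all observations equal $y_*$. For a string of regular values define
$$
Z(y_{1:j})=E\prod_{t=1}^jw_{y_t}(X_t^*)=\Lambda^{1-j}\int\psi(x_1)\psi(x_j)\prod_{t<j}\kappa(x_t,x_{t+1})\prod_{t\le j}f_{y_t}(x_t)\,dx .
$$
A *mixed difference of order $r$* of a function of strings is obtained by choosing $r$ positions and two values at each, fixing the other entries, and taking the alternating sum over the $2^r$ strings.

**Words.** For regular $y$ let $B_y=Pw_yP$. It is bounded and self-adjoint, since $w_y^{1/2}P$ is Hilbert–Schmidt. A *word* $B$ is a formal product, possibly empty, of factors $P$ and $B_y$. Its length $|B|$ counts one for each $P$ and two for each $B_y$, and its adjoint $B^*$ is the reversed word. The number $\langle1,B1\rangle$ is a value of $Z$, with $y_*$ at the positions where no $w_y$ appears, so it is positive.

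Let $\lambda$ and $\chi$ be the second eigenvalue and unit eigenfunction of $P$, given by Lemma 1. Write $B_{00}=\langle1,B1\rangle$, $B_{01}=\langle1,B\chi\rangle$, $B_{10}=\langle\chi,B1\rangle$ and $B_{11}=\langle\chi,B\chi\rangle$.

**A matrix identity.** Let $M^0,\dots,M^k$ be $2\times2$ matrices indexed by $\{0,1\}$, with $M^i_{00}\ne0$. The coefficient of $z_1\cdots z_k$ in $\log\{M^0\operatorname{diag}(1,z_1)M^1\cdots\operatorname{diag}(1,z_k)M^k\}_{00}$ is
$$
\frac{M^0_{01}}{M^0_{00}}\ \prod_{i=1}^{k-1}\frac{\det M^i}{(M^i_{00})^2}\ \frac{M^k_{10}}{M^k_{00}}.\tag{2}
$$
Indeed, the first row of the product up to $M^i$ is proportional to $(1,r_i)$, where
$$
r_i=\frac{M^i_{01}+z_ir_{i-1}M^i_{11}}{M^i_{00}+z_ir_{i-1}M^i_{10}}.
$$
The derivative of the logarithm at $z_k=0$ is $r_{k-1}M^k_{10}/M^k_{00}$, and that of $r_i$ at $z_i=0$ is $r_{i-1}\det M^i/(M^i_{00})^2$.

### A.2 Proof of Theorem 2.1

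Under (b) the score is a quadratic polynomial in $\eta(Y_1),\dots,\eta(Y_n)$, which gives (c). Clearly (c) implies (a). Under (a), take the direction $\xi$ from Lemma 1. Lemma 5 then gives (3), and Lemma 6 gives (b). $\square$

### A.3 Lemmas

Conditions (C1), (C2) and $\gamma\ne0$ are assumed, except in Lemma 2.

**Lemma 1.** *On the orthogonal complement of the constants, $P$ has a simple eigenvalue $\lambda\neq0$ that exceeds all others in modulus. Its eigenfunction $\chi$ is continuous and strictly monotone. There is a $\xi$ with $\partial_\xi\lambda\ne0$.*

**Lemma 2.** *Let $A$ be a finite set, $W$ a finite interval, and $\sigma(Y_A)\subset\mathcal G\subset\sigma(Y_A,X_W,Y_W)$. Let $s$ be a function of $(X_{t-1},X_t)$, and let $d$ be the distance between $\{t-1,t\}$ and $W$. Then*
$$
\|E(s\mid\mathcal G)-E(s\mid Y_A)\|_2\le C\|s\|_4\,\rho^d,
$$
*where $C$ is an absolute constant, $\rho<1$ depends only on $\gamma$, and $\rho=O(|\gamma|)$ as $\gamma\to0$.*

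**Lemma 3.** *If $\delta_k(\theta;\xi)=0$, then every mixed difference of $\partial_\xi\log Z$ of order at least $k+1$ vanishes.*

**Lemma 4.** *Let $\mathcal U$ be the set of finite products $\prod_jw_{y_j}^{\mathrm it_j}$ with $y_j$ regular and $t_j$ real.*

*(i) If $g\in L^1(\nu)$ and $\int gU\,d\nu=0$ for all $U\in\mathcal U$, then $g=0$.*

*(ii) Let a hat denote the $r$-fold tensor power, where $r=1$ or $2$. Suppose a bounded operator $V$ on $L^2(\hat\nu)$ satisfies $\hat PV=cV\hat P$ and $\hat B_yV=c^2V\hat B_y$ for all regular $y$, with $c\ne0$ real. Then $V$ commutes with multiplication by $\hat U$ for all $U\in\mathcal U$.*

*(iii) There is a word $A$ with $\beta:=A_{10}/A_{00}\neq0$.*

**Lemma 5.** *If $\delta_k(\theta;\xi)=0$ and $\partial_\xi\lambda\ne0$, then every word satisfies*
$$
B_{00}B_{11}-B_{01}B_{10}=\lambda^{|B|}B_{00}^2.\tag{3}
$$

**Lemma 6.** *If every word satisfies (3), the model is linear Gaussian.*

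## B Proofs of lemmas in Supplement A

### Proof of Lemma 1

The first part is the argument of Gantmacher and Krein (2002). Identify the antisymmetric functions in $L^2(\nu\otimes\nu)$ with functions on $\{x_1<x_2\}$. There the kernel of $P\otimes P$ is a positive function times
$$
e^{J(x_1x_1'+x_2x_2')}-e^{J(x_1x_2'+x_2x_1')},
$$
which has the sign of $J$. Its eigenvalues are the products of two eigenvalues of $P$ with different indices. Jentzsch's theorem, applied to $\operatorname{sign}(J)P\otimes P$, gives the claim about $\lambda$. It also shows that $\chi(x_2)-\chi(x_1)$ has a fixed strict sign for almost all $x_1<x_2$. Both $\psi$ and $\psi\chi$ lie in the range of $\mathcal K$, so they are continuous. Hence $\chi$ is continuous and strictly monotone.

Varying $(h,b)$ with $J$ fixed multiplies $\kappa$ by a constant and by $\exp[s\{q(x)+q(x')\}/2]$, where $q$ is any polynomial of degree at most two. First-order perturbation of the eigenvalues $\Lambda\lambda$ and $\Lambda$ gives
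$$
\frac{d}{ds}\log|\lambda|\Big|_{s=0}=\int q\,(\chi^2-1)\,d\nu .
$$
Since $\chi$ is strictly monotone and $\int\chi^2d\nu=1$, the set $\{\chi^2<1\}$ is a non-empty interval other than $\mathbb R$. So $q$ can be chosen with the sign of $\chi^2-1$, and the integral is then positive. $\square$

### Proof of Lemma 2

We use duplicate variables, as in the theory of Ising models (Lebowitz 1974). The case $d=0$ is trivial, so let $d\geq 1$. Let $G$ be $\mathcal G$-measurable with $\|G\|_2\le1$. Then $g=E(G\mid X,Y_A)$ is a function of $(X_W,Y_A)$. Let $X'$ be a conditionally independent copy of $X$ given $Y_A$, let primes denote evaluation at $X'$, and put $D=X-X'$. Then
$$
E[G\{s-E(s\mid Y_A)\}]=\tfrac12E\{(g-g')(s-s')\}.
$$

Work on a finite interval containing all the times involved. The conditional density of $X$ is a product of single-site factors and $\exp(J\sum x_ux_{u+1})$. So, given $Y_A$ and the unordered pairs $\{X_u,X_u'\}$, the signs $\sigma_u$ of $D_u$ have probabilities proportional to $\exp(\sum J|D_uD_{u+1}|\sigma_u\sigma_{u+1}/2)$. The bond variables $\sigma_u\sigma_{u+1}$ are therefore independent, with means $\tanh(J|D_uD_{u+1}|/2)$.

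Both $g-g'$ and $s-s'$ are odd in the signs. Each is thus the sign at its end nearest the other, times a function of its own bonds. The conditional expectation of their product factorises, and Hölder's inequality bounds the display above by $2\|s\|_4\|\Theta\|_4$. Here $\Theta$ is the product of $\tanh(|JD_uD_{u+1}|/2)$ over the $d$ bonds between the two sets.

By the arithmetic–geometric mean inequality and concavity, $\Theta\le\tanh^d\{|J|\sum D_u^2/(2d)\}$, where the sum has $d+1$ terms. Unconditionally, each of $X$ and $X'$ is the AR(1) process, whose covariance matrices have eigenvalues at most $\tau^2/(1-|\gamma|)^2$. Hence
$$
E\Theta^4\le2E\tanh^{4d}(cR/d),\qquad c=2|\gamma|/(1-|\gamma|)^2,
$$
where $R$ is chi-squared with $d+1$ degrees of freedom. As $\Pr(R>8d)\le e^{-d}$, this is at most $2\{\tanh^{4d}(8c)+e^{-d}\}$. As $ER^{4d}\le(9d)^{4d}$, it is also at most $2(9c)^{4d}$. Taking the supremum over $G$ completes the proof. $\square$

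### Proof of Lemma 3

For an interval $I\supset A$, Fisher's identity gives $S_A=\sum_{t\in I}E(s_t\mid Y_A)$. Here $s_t$ is the score of the transition into $X_t$, or the score of $\phi$ at the left end of $I$. Lemma 2 therefore has two consequences.

(F1) For a fixed interval $W$, $S_I-S_{I\setminus W}$ converges in $L^2$ as both ends of $I$ go to infinity. Each term converges by martingale convergence, and the terms are dominated geometrically.

(F2) The conditional law $\pi$ of $X_0$ given $Y_{-M:0}$ has score $\zeta=\sum_t\{E(s_t\mid X_0,Y_{-M:0})-E(s_t\mid Y_{-M:0})\}$, which is bounded in $L^2$ uniformly in $M$.

It suffices to treat differences of order $k+1$. Suppose one of them is non-zero. After swapping two values if necessary, it equals $3c$ for some $c>0$. We show that $\delta_k(\theta;\xi)>0$.

*Step 1: the data outside a window.* Let $W=\{1,\dots,L\}$ and $W_M=\{-M,\dots,L+1+M\}$. The density of $Y_{W_M}$ is the product of the densities of the two outer pieces and
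$$
F(Y_W)=\int a(x_1)a'(x_L)\prod_{t<L}\kappa(x_t,x_{t+1})\prod_{t\le L}f_{Y_t}(x_t)\,dx,
$$
where $a(x)=\int\phi(x_0)^{-1/2}\kappa(x_0,x)\,\pi(dx_0)$ and $a'$ is defined from the right-hand piece by time reversal.

Let $\mathcal B$ be the space with norm $\|a\|=\sup_xe^{\epsilon x^2}|a(x)|$. Call $a$ *$R$-bounded* if $\|a\|+\|\partial_\xi a\|\le R$ and $\int a\psi f_*dx\ge1/R$. We have
$$
\|a\|+\|\partial_\xi a\|\le C\int\phi(x)^{-1/2}(1+x^2)e^{-\epsilon x^2}(1+|\zeta|)\,\pi(dx),
$$
and the expectation of the right side is bounded in $M$, by (F2) and the Cauchy–Schwarz inequality. Also $\int a\psi f_*dx=\Lambda E\{(\phi^{-1/2}\psi)(X_0)\mid Y_{-M:0}\}$. Conditional expectations of a fixed positive variable are uniformly bounded below in probability. So we can fix $R$ such that, for all $L$ and $M$, both $a$ and $a'$ are $R$-bounded with probability at least $3/4$.

*Step 2: padding.* The operator $\mathcal K$ maps $L^2(f_*dx)$ boundedly into $\mathcal B$, which embeds in $L^2(f_*dx)$. Hence, as operators on $\mathcal B$, $(\mathcal K/\Lambda)^N$ converges to $a\mapsto\psi\int a\psi f_*dx$. The convergence is uniform on a complex neighbourhood of $\theta$, so the derivatives converge too.

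Attach $N$ copies of $y_*$ to each end of each string $y$ in the mixed difference, and let $L$ be the new length. As $N\to\infty$,
$$
\Lambda^{1-L}F\to Z(y)\int a\psi f_*dx\int a'\psi f_*dx,
$$
together with its $\xi$-derivative, uniformly over $R$-bounded $a$ and $a'$. Fix $N$ such that, for all such $a$ and $a'$, $F$ is bounded away from zero and the mixed difference of $\partial_\xi\log F$ is at least $2c$. Both $F$ and $\partial_\xi F$ are uniformly bounded multilinear functions of the $f_{y_t}\in\mathcal E$. So the mixed difference stays above $c$ when each entry moves within a small enough ball.

*Step 3: a test variable.* Choose $R'$ with $\Pr(\max_{t\in W}|X_t|\le R')\ge3/4$. By regularity and (C1), each of the balls supports a probability density $q$ with $q(y)\le C\inf_{|x|\le R'}f(y\mid x)$. Let $u(y_{1:L})$ be the product of these densities, using the difference of the two densities at each of the $k+1$ chosen positions. Let $G$ be the event that $a$ and $a'$ are $R$-bounded and $\max_{t\in W}|X_t|\le R'$, so that $\Pr(G)\ge1/2$. Define
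$$
T=1_G\,u(Y_W)\Big/\prod_{t\in W}f(Y_t\mid X_t).
$$
Then $T$ is bounded uniformly in $M$, and for integrable $H$,
$$
E\{TH(X,Y)\}=E\Big\{1_G\int u(y)H(X,y,Y_{W^c})\,dy\Big\}.
$$
Thus $T$ is orthogonal to any function that omits one of the $k+1$ chosen observations. By Step 2, $E(T\xi^TS_{W_M})\ge c/2$. Since $T$ is orthogonal to each $S_{I\setminus W}$, (F1) allows us to fix $M$ such that $E(T\xi^TS_I)\ge c/4$ for all intervals $I\supset W_M$.

Let $T_n$ be the sum of the $n-O(1)$ translates of $T$ for which the translate of $W_M$ lies in $\{1,\dots,n\}$. It is orthogonal to $\mathcal H_{n,k}$. Translates on disjoint intervals are orthogonal, so $ET_n^2=O(n)$. Therefore
$$
\xi^T\Delta_{n,k}\xi\ge\{E(T_n\xi^TS_n)\}^2/ET_n^2\ge c'n
$$
for some $c'>0$ and all large $n$. $\square$

### Proof of Lemma 4

(i) If $w_y(x)=w_y(x')$ for all regular $y$, then $f(\cdot\mid x)$ and $f(\cdot\mid x')$ are proportional, so $x=x'$ by (C2). By continuity and Lindelöf's theorem, countably many $w_{y_j}$ separate points. So $\Psi=(\log w_{y_j})_j$ is continuous and injective. The image of the measure $g\,d\nu$ under $\Psi$ has zero Fourier transform and hence vanishes. Evaluating it on the images of compact sets gives $g=0$.

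(ii) The operator $(1+\hat w_y)^{1/2}\hat P$ is Hilbert–Schmidt. Its kernel is $e^{Jx\cdot x'}$ times positive functions of $x$ and of $x'$. By uniqueness of Laplace transforms, it and its adjoint are injective. Its polar decomposition is therefore $\Omega D^{1/2}$, where $\Omega$ is unitary and $D=\hat P^2+\hat B_y$ is injective.

Put $N=(1+\hat w_y)^{-1/2}\Omega$, so that $\hat P=ND^{1/2}$. From $DV=c^2VD$, polynomial approximation gives $D^{1/2}V=|c|VD^{1/2}$. Then
$$
|c|NVD^{1/2}=\hat PV=cVND^{1/2},
$$
and $NV=\operatorname{sign}(c)VN$ because $D^{1/2}$ has dense range. The same argument applies to $V^*$ with $1/c$, giving $N^*V=\operatorname{sign}(c)VN^*$. So $V$ commutes with $NN^*=(1+\hat w_y)^{-1}$, and hence with every $\hat w_y^{\mathrm it}$.

(iii) The projection onto the closed span of the vectors $B1$ commutes with $P$ and with every $B_y$. By (ii), the complexified span contains $\mathcal U$. By (i), the span is all of $L^2(\nu)$, so it is not orthogonal to $\chi$. $\square$

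### Proof of Lemma 5

Since $\delta_k$ is non-increasing in $k$, assume $k\ge2$. Take $A$ from Lemma 4(iii), and consider the choices
$$
C_0\in\{A^*,P^{|A|}\},\qquad C_1,\dots,C_{k-1}\in\{B,P^{|B|}\},\qquad C_k\in\{A,P^{|A|}\}.
$$
Let $D_\ell(\theta)$ be the alternating sum of $\log\langle1,C_0P^\ell C_1\cdots P^\ell C_k1\rangle$ over these $2^{k+1}$ choices. Changing each block one entry at a time writes $D_\ell$ as a sum of mixed differences of $\log Z$ of order $k+1$. So $\partial_\xi D_\ell=0$ by Lemma 3.

Under $u\mapsto\psi u$, all these operators act on the fixed space $L^2(f_*dx)$ and are holomorphic in $\theta$. Let $E_0$ and $E_1$ be the eigenprojections of $P$ for $1$ and $\lambda$. By Lemma 1, uniformly on a complex neighbourhood,
$$
P^\ell=E_0+\lambda^\ell R_\ell,\qquad R_\ell=E_1+O(r^\ell),
$$
for some $r<1$, which we take larger than $|\lambda|$.

Replace the $i$th factor $P^\ell$ by $E_0+z_iR_\ell$. The alternating sum is then holomorphic and bounded on a fixed polydisc in $(z_1,\dots,z_k)$. It vanishes when any $z_i=0$, since the inner product then factorises. So it equals $z_1\cdots z_k$ times a bounded holomorphic function. Putting $z_i=\lambda^\ell$ and using (2) gives
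$$
D_\ell=\lambda^{k\ell}\{\Gamma(\theta)+O(r^\ell)\},\qquad
\Gamma=\beta^2\Big(\frac{B_{00}B_{11}-B_{01}B_{10}}{B_{00}^2}-\lambda^{|B|}\Big)^{k-1}.
$$
By Cauchy's estimate this expansion can be differentiated, so
$$
0=k\ell\,\Gamma\,\partial_\xi\lambda/\lambda+\partial_\xi\Gamma+o(1)\qquad(\ell\to\infty).
$$
Hence $\Gamma=0$. As $\beta\ne0$, this is (3). $\square$

### Proof of Lemma 6

The idea is to construct a curve of functions whose inner products are $e^{zz'}$ and to identify it with the Hermite generating function. Step 1 has an analogue in Lukacs' (1942) characterisation of the normal law by the sample mean and variance. Steps 2 and 3 are in the spirit of Calabi's (1953) rigidity theorem. Neither result is used.

*Step 1: an isometry.* Write $u\wedge v=(u\otimes v-v\otimes u)/\sqrt2$ and define
$$
V(B1\otimes B1)=\lambda^{-|B|}\,B1\wedge B\chi .
$$
For any two words $B$ and $\tilde B$, identity (3) for $B^*\tilde B$ says that $V$ preserves the corresponding inner product. So $V$ extends to an isometry on the closed span $\mathcal S$ of the vectors $B1\otimes B1$. Set $V=0$ on $\mathcal S^\perp$.

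Both $\mathcal S$ and $\mathcal S^\perp$ are invariant under $P\otimes P$ and $B_y\otimes B_y$. So the definition of $V$ gives the hypotheses of Lemma 4(ii), with $r=2$ and $c=\lambda$. Therefore $V$ commutes with $U\otimes U$ for all $U\in\mathcal U$.

*Step 2: a curve.* Define a continuous quadratic map on $L^2(\nu)$ by
$$
Q(u)=\sqrt2\int V(u\otimes u)(x,\cdot)\,\nu(dx).
$$
Then $Q(1)=\chi$, $\langle1,Q(u)\rangle=0$ and $PQ(u)=\lambda Q(Pu)$. Let $\mathcal O$ be the set of vectors $u=B1/B_{00}$. For such a vector, $Q(u)=v-\langle1,v\rangle u$ with $v=\lambda^{-|B|}B\chi/B_{00}$. Hence on $\mathcal O$,
$$
V(u\otimes u)=u\wedge Q(u),\qquad V^*V(u\otimes u)=u\otimes u.\tag{4}
$$

With $A$ from Lemma 4(iii), $P^\ell A1/A_{00}=1+\beta\lambda^\ell\chi+o(|\lambda|^\ell)$. So the point of $\mathcal O$ given by the word $BP^\ell A$ is
$$
u+\beta\lambda^{\ell+|B|}Q(u)+o(|\lambda|^\ell).
$$
Consequently, if a continuous polynomial map vanishes on $\mathcal O$, so does its derivative along $Q$, which is again a continuous polynomial map.

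Let $u(z)=\sum_{j\ge0}z^ju_j$ be the local analytic solution of $u'=Q(u)$ with $u(0)=1$. Since $1\in\mathcal O$, iterating the last statement shows that both identities in (4) hold along $u(z)$ to all orders at $z=0$. They therefore hold for all small $z$. We also have $u_1=\chi$ and $\langle1,u(z)\rangle=1$. Finally, $Pu(z)$ and $u(\lambda z)$ solve the same initial value problem, so $Pu_j=\lambda^ju_j$.

*Step 3: inner products along the curve.* For $U\in\mathcal U$ let $F(z,z')=\int u(z)u(z')U\,d\nu$. By (4) and Step 1,
$$
FF_{zz'}-F_zF_{z'}=\big\langle(U\otimes U)V\{u(z)\otimes u(z)\},\,V\{u(z')\otimes u(z')\}\big\rangle=F^2.\tag{5}
$$
For $U=1$ we have $F(z,0)=F(0,z')=1$, so (5) gives $F=e^{zz'}$. The $u_j$ are thus orthogonal, with $\|u_j\|^2=1/j!$. Hence $u(z)$ is entire and $\int|u(z)|^2d\nu=e^{|z|^2}$.

For general $U$, the function $F$ is now entire and satisfies (5) everywhere. Suppose it is not identically zero. Near a point where $F\ne0$, (5) says that $\log F-zz'$ has zero mixed derivative. So $e^{-zz'}F=\alpha_1(z)\alpha_2(z')$ there, and then everywhere, for entire functions $\alpha_1$ and $\alpha_2$. Since $|U|=1$, the Cauchy–Schwarz inequality gives
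$$
|\alpha_1(z)\alpha_2(z')|\le\exp(|z-\overline{z'}|^2/2).
$$
Let $\alpha_3(z)=\overline{\alpha_2(\bar z)}$. For each $d\in\mathbb C$ the entire function $\alpha_1(z)\alpha_3(z+d)$ is bounded, so by Liouville's theorem it is a non-zero constant. Hence $(\alpha_1'/\alpha_1)(z)=-(\alpha_3'/\alpha_3)(z+d)$ for all $z$ and $d$, and both sides are constant. By the symmetry of $F$,
$$
F(z,z')=c_U\exp\{zz'+m_U(z+z')\}\tag{6}
$$
for constants $c_U$ and $m_U$. The case $F\equiv0$ is covered by $c_U=0$.

*Step 4: identification.* By (6), $F(z,z')=e^{zz'}F(z+z',0)$ for every $U$. Lemma 4(i) then gives
$$
u(z)u(z')=e^{zz'}u(z+z')\quad\text{in }L^1(\nu).
$$
The coefficient of $z^jz'$ gives $\chi u_j=u_{j-1}+(j+1)u_{j+1}$. So $j!\,u_j=H_j(\chi)$, where $H_j$ is the $j$th monic Hermite polynomial for $N(0,1)$. As $\int u_j\,d\nu=0$ for $j\ge1$, $\chi$ has the standard normal moments under $\nu$, and so it is standard normal.

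Since $\chi$ is injective, the $H_j(\chi)$ form an orthogonal basis of $L^2(\nu)$, and $PH_j(\chi)=\lambda^jH_j(\chi)$. Mehler's formula and continuity give
$$
\frac{\kappa(x,x')}{\Lambda\psi(x)\psi(x')}=\frac1{\sqrt{1-\lambda^2}}\exp\left[\frac{2\lambda\chi(x)\chi(x')-\lambda^2\{\chi(x)^2+\chi(x')^2\}}{2(1-\lambda^2)}\right].
$$
Taking logarithms and differencing in both arguments yields
$$
Jxx'=\frac{\lambda}{1-\lambda^2}\{\chi(x)-\chi(0)\}\{\chi(x')-\chi(0)\}.
$$
So $\chi$ is affine and $\nu$ is normal. Setting $x=x'$ in the kernel identity shows that $\log\psi$ is a polynomial of degree at most two. Since $\nu$ has density $\psi^2f_*$, the same is true of $\log f_*$.

Now take $U=w_y^{\mathrm i}$ and $z'=0$ in (6). Since $u(z)=\exp(z\chi-z^2/2)$, uniqueness of Laplace transforms gives $U=c_U\exp(m_U\chi-m_U^2/2)$. By continuity, $\log w_y$ is affine. Thus for all regular $y$,
$$
f(y\mid x)=\exp\{a_0(y)+a_1(y)x-a_2x^2/2\},
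$$
where $a_2$ does not depend on $y$. As this integrates to one for every $x$,
$$
E\{e^{sa_1(Y_0)}\mid X_0=x\}=\exp(a_2sx+a_2s^2/2).
$$
So $a_2\ge0$, and (C2) excludes $a_2=0$. The model is linear Gaussian, with $\eta=a_1/a_2$ and $\sigma^2=1/a_2$. $\square$

## C Proof of Theorem 3.1

Here $f_y(x)=(2\pi)^{-1/2}\exp(-x/2-y^2e^{-x}/2)$. The map $y\mapsto f_y$ is continuous into $\mathcal E$, so every $y$ is regular. Take $y_*=0$. The factor $f_*$ replaces $h$ by $h-1/2$. So $\{X_t^*\}$ is the Gaussian AR(1) process with the same $\gamma$ and $\omega^2=\tau^2/(1-\gamma^2)$, and with mean $\mu_*=\mu-\tau^2/\{2(1-\gamma)^2\}$. Writing $r_t=y_t^2/2$,
$$
Z=E\exp\Big(-\sum_tr_te^{-X_t^*}\Big),
$$
which is smooth in $\theta$ and in $r_t\ge0$.

Suppose $\delta_k(\theta;\xi)=0$, and let $j\ge k+1$. Apply Lemma 3 at the positions $\ell,2\ell,\dots,j\ell$, with the other entries zero. Divide by the increments in $r_t$ and let them tend to zero. This shows that the joint cumulant of $e^{-X^*_\ell},\dots,e^{-X^*_{j\ell}}$ has zero $\xi$-derivative.

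Put $M=\exp(-\mu_*+\omega^2/2)$ and $q=\gamma^\ell$. The joint moment of a subset $A$ of these variables is $M^{|A|}\prod\exp(\omega^2q^{|i-i'|})$, with the product over pairs in $A$. Expanding each factor as $1+\{\exp(\cdot)-1\}$ shows that the cumulant is
$$
M^j\sum_G\prod_{\{i,i'\}\in G}\{\exp(\omega^2q^{|i-i'|})-1\}=M^j(\omega^2q)^{j-1}\{1+qR(\omega^2,q)\},
$$
where $G$ runs over the connected graphs on $\{1,\dots,j\}$ and $R$ is entire. The second form holds because every such graph has at least $j-1$ edges, and only the path through consecutive points has total edge length $j-1$.

Logarithmic differentiation gives, as $\ell\to\infty$,
$$
j\,\partial_\xi\log M+(j-1)\{\partial_\xi\log\omega^2+\ell\,\partial_\xi\gamma/\gamma\}+O(\ell|\gamma|^\ell)=0 .
$$
Hence $\partial_\xi\gamma=0$. Taking $j=k+1$ and $j=k+2$ then gives $\partial_\xi M=\partial_\xi\omega^2=0$. Since $(M,\omega^2,\gamma)$ are smooth coordinates, $\xi=0$. $\square$

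## D Proof of Theorem 3.2

Standardise so that $\mu=0$ and $\omega=1$, and write $m_t=m(Y_t)$ and $v_t=v(Y_t)$. The maximal correlation of a bivariate normal pair is the modulus of its correlation. By the Markov property, functions of $(X,Y)$ on intervals at distance $d$ therefore have correlation at most $|\gamma|^d$. For $|\gamma|\le1/2$, a sum of at most $n$ distinct translates of a centred function $H$ of $j+1$ consecutive times thus has $L^2$ norm at most
$$
C\{n(j+1)\}^{1/2}\|H\|_2.\tag{7}
$$

Single observations have zero score. With $S_\emptyset=0$, telescoping gives
$$
S_n=\sum_{j\ge1}\sum_{t=1}^{n-j}\Phi_{t,j},\qquad
\Phi_{t,j}=S_{t:t+j}-S_{t+1:t+j}-S_{t:t+j-1}+S_{t+1:t+j-1}.
$$
The terms with $j<k$ belong to $\mathcal H_{n,k}$.

*Long intervals.* Expand $\Phi_{t,j}$ by Fisher's identity. For each transition, apply Lemma 2 with $W$ equal to the more distant endpoint of the interval. This gives $\|\Phi_{t,j}\|_2\le Cj\rho^{(j-1)/2}$. By (7), the terms with $j>2k$ contribute $O(n^{1/2}|\gamma|^k)$ in total.

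*Short intervals.* For $j\le2k$, give the $j$ transitions separate correlations $\gamma_1,\dots,\gamma_j$. The likelihood ratio against independence is then the integral of a product of kernels $1+\gamma_ix_{i-1}x_i+O(\gamma_i^2)$ against the single-observation posteriors.

For almost all data, the four-term combination of log-likelihoods defining $\Phi_{0,j}$ is analytic near zero. It vanishes when any $\gamma_i=0$, because the likelihoods then factorise. Its coefficient of $\gamma_1\cdots\gamma_j$ is given by (2) with
$$
M^i=\begin{pmatrix}1&m_i\\m_i&m_i^2+v_i\end{pmatrix}.
$$
Setting all $\gamma_i=\gamma$ and differentiating,
$$
\Phi_{0,j}=j\gamma^{j-1}m_0v_1\cdots v_{j-1}m_j+O(|\gamma|^j)\quad\text{in }L^2.\tag{8}
$$
To justify the remainder, note that Taylor's formula expresses it through derivatives of the log-likelihoods at values $\gamma'$ between $0$ and $\gamma$. These are polynomials in posterior expectations of polynomials in $X$, so they are bounded in $L^4$ under $\gamma'$. For small $\gamma$, the likelihood ratio of $\gamma$ to $\gamma'$ on the interval is bounded in $L^2$ under $\gamma'$. The Cauchy–Schwarz inequality then gives (8).

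By (7) and (8), the terms with $k<j\le2k$ also contribute $O(n^{1/2}|\gamma|^k)$.

*The leading term.* Let $W=\{t,\dots,t+k\}$ and
$$
H_t=m_tm_{t+k}\prod_{i=1}^{k-1}(v_{t+i}-Ev_0),\qquad T_t=H_tR_t,
$$
where $R_t$ is $\prod_{u\in W}\phi(X_u)$ divided by the conditional density of $X_W$ given $X_{t-1}$ and $X_{t+k+1}$. Centring the $v$'s changes the product in (8) only by an element of $\mathcal H_{n,k}$. The Gaussian density ratio satisfies $\|R_t-1\|_4=O(|\gamma|)$.

Weighting by $R_t$ makes the observations in $W$ independent of each other and of all other observations. Every factor of $H_t$ is centred, so $T_t$ is exactly orthogonal to $\mathcal H_{n,k}$. After centring the remainders and applying (7), we obtain
$$
\Delta_{n,k}^{1/2}=k|\gamma|^{k-1}\Big\|\sum_{t=1}^{n-k}T_t\Big\|_2+O(n^{1/2}|\gamma|^k).
$$

Under independence the $H_t$ are uncorrelated, with variance $V_m^2V_v^{k-1}$. The covariances of the $T_t$ at lags $d\le k+2$ differ from these values by $O(|\gamma|)$, and at larger lags they are $O(|\gamma|^{d-k-2})$. Hence
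$$
\Big\|\sum_{t=1}^{n-k}T_t\Big\|_2^2=(n-k)V_m^2V_v^{k-1}+O(n|\gamma|),
$$
which gives the formula for $\Delta_{n,k}$. The same argument with $k=1$ gives $S_n=\sum_tT_t+O(n^{1/2}|\gamma|)$ in $L^2$, and hence the formula for $I_n$. $\square$
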